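# LOWER BOUNDS FOR A RANDOMLY PERMUTED VERSION OF THE METHOD OF MOVING ASYMPTOTES

Claude

*Autonomous unpublished manuscript*

For non-separable problems, Guessab and Driouch apply a modified method of moving asymptotes to one coordinate at a time, in randomly permuted order. Each step is an over-relaxed Newton step whose factor is set by the asymptote. We ask how much this freedom can accelerate the method on a positive definite quadratic whose diagonally scaled Hessian has smallest eigenvalue $\lambda$. For every such quadratic and all fixed factors in $[0,2]$, the root-mean-square rate per sweep is at least $1-(e^2-1)\lambda$, and the constant is optimal. This follows from an exact extremal inequality for randomly ordered products of symmetric contractions. Factors that vary arbitrarily in $[1,2]$ still need $\Omega((n\lambda)^{-2/3})$ sweeps to halve the expected error from a suitable starting point in dimension $n$. On an explicit family in dimension four, a feedback rule achieves $O(\lambda^{-3/4})$.

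*2020 Mathematics Subject Classification.* 65K05, 65F10, 15A45, 90C30.

*Keywords and Phrases:* Method of Moving Asymptotes, Over-relaxation, Random Permutations, Lower Bounds.

## 1. MOTIVATION AND THEORETICAL BACKGROUND

Let $f$ be twice continuously differentiable on an open subset of $\mathbb R^n$, $n\ge2$. We seek a local minimizer $x_*$ at which the Hessian $H$ is positive definite. Guessab and Driouch [**3**] proposed an explicit variant of Svanberg's method of moving asymptotes [**14**]. When $f$ is not separable, they visit the coordinates successively, in a uniformly random order drawn for each sweep [**3**, (50) and Algorithm 2]. They give no rate for this scheme. Put

$$D=\operatorname{diag}H,\qquad A=(a_{ij})=D^{-1/2}HD^{-1/2},\qquad \lambda=\lambda_{\min}(A)\in(0,1].$$

There is a reason to hope for fast convergence. The position of the asymptote acts as an over-relaxation factor $\omega>1$. For consistently ordered matrices and a fixed order, over-relaxation improves the rate from $1-O(\lambda)$ to $1-c\sqrt\lambda$ [**15**]. Can the asymptotes produce such a gain in the permuted scheme, on any problem at all? The results known to us leave this open:

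- The estimates for general matrices in [**11**, **13**] guarantee convergence, but do not limit its speed.
- The precise analyses in [**4**, **6**, **10**] concern exact coordinate minimization, essentially on permutation-invariant matrices. The worst-case lower bound in [**16**] uses a particular quadratic in dimension three.
- The lower bound for every matrix in [**6**] concerns independent sampling of the coordinates.
- Two lower bounds hold for every matrix: Kahan's $|1-\omega|$ [**5**], and the bound $1-2\omega\lambda/(2-\omega)$ recalled in Section 2. Both allow the rate $1-c\sqrt\lambda$ when $2-\omega$ is of order $\sqrt\lambda$.

This paper has three aims. The first is to replace $2\omega/(2-\omega)$ by the optimal constant $e^\omega-1$, for fixed factors in $[0,\omega]$ with $\omega\le2$. The singularity at $\omega=2$ disappears, so square-root acceleration by such factors is impossible on every family of matrices. For a common factor we find the exact infimum of the root-mean-square rate over all matrices with a given $\lambda$. The underlying inequality bounds a symmetrized matrix product from below. It thus points in the opposite direction to the Recht–Ré conjecture [**12**], which was disproved in [**9**].

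The second aim is to treat factors that move freely in $[1,2]$. Even with knowledge of all future permutations, they need $\Omega((n\lambda)^{-2/3})$ sweeps on every matrix. Without that knowledge they need $\Omega(1/\lambda)$ sweeps if the absolute row sums are bounded and each row has a coupling bounded away from $0$ and $\pm1$.

The third aim is to show that the coupling condition cannot be dropped. We construct matrices on which feedback needs only $O(\lambda^{-3/4})$ sweeps. We do not close the gap between the exponents $2/3$ and $3/4$.

Section 2 rewrites the method as a random matrix product. Sections 3 and 4 treat fixed and moving factors. Section 5 contains the example, and Section 6 concludes.

## 2. THE METHOD AS A RANDOM PRODUCT OF RELAXATIONS

The step of [**3**] in coordinate $j$ uses a continuous weight $w$ and a parameter $\alpha_j>1$. With $\gamma_j=|f_{,,jj}+wf_{,j}|$ and $s_j=\alpha_j/(\alpha_j-1)$, it places an asymptote at $d_j=x_j+2\alpha_jf_{,j}/\gamma_j$ and moves to $d_j+(x_j-d_j)\sqrt{s_j}$. Equivalently,

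$$x_j\leftarrow x_j-\omega_j\frac{f_{,j}(x)}{\gamma_j},\qquad \omega_j=\frac{2s_j}{1+\sqrt{s_j}}.\tag{1}$$

As $\alpha_j$ decreases from $\infty$ to $(1+\sqrt5)/2$, the factor $\omega_j$ increases from $1$ to $2$.

Except in Corollary 5, $f$ is quadratic and $w=0$. Let $u_j=A^{1/2}e_j$ and $y=A^{1/2}D^{1/2}(x-x_*)$. Then

$$\|u_j\|=1,\qquad \langle u_i,u_j\rangle=a_{ij},\qquad \sum_ju_ju_j^T=A,\qquad f(x)-f(x_*)=\tfrac12\|y\|^2,$$

and (1) becomes

$$y\leftarrow(I-\omega_ju_ju_j^T)y.\tag{2}$$

We call $\langle u_j,y\rangle$ the residual of the step. The step lowers $\|y\|^2$ by $\omega_j(2-\omega_j)$ times the squared residual. Hence $[0,2]$ is exactly the range of factors for which $f$ never increases.

A sweep applies (2) for $j=\sigma(1),\dots,\sigma(n)$. The permutations of different sweeps are independent and uniform, and $y^{(k)}$ is the vector after $k$ sweeps. For fixed factors, let $M_\sigma$ be the matrix of a sweep and $N=\mathbb EM_\sigma$. Reversing $\sigma$ transposes $M_\sigma$, so $N$ is symmetric. Jensen's inequality therefore gives

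$$r:=\limsup_{k\to\infty}\ \sup_{\|y^{(0)}\|=1}\big(\mathbb E\|y^{(k)}\|^2\big)^{1/(2k)}\ \ge\ \|N\|.\tag{3}$$

For comparison, take a common factor $\omega\in(0,2)$ and a unit vector with $Av=\lambda v$. Let $r_1,\dots,r_n$ be the residuals of a sweep started at $v$, and put $g=1-\langle v,M_\sigma v\rangle$. Then $g^2\le\omega^2\lambda\sum r_j^2$ and $\omega(2-\omega)\sum r_j^2\le2g$, so $g\le2\omega\lambda/(2-\omega)$ in every order. For $\omega=1$ this is an estimate of the type behind Gao's union bound [**2**]; see [**8**] for a related factor two in Gibbs sampling.

## 3. RATE ANALYSIS FOR FIXED FACTORS

Write $\mathbf 1$ for the vector of ones, and put

$$\beta=\frac{1-\lambda}{n-1},\qquad \rho_n(\lambda,\omega)=1-\lambda\int_0^\omega(1+\beta t)^{n-1}dt,\qquad A_{n,\lambda}=(1+\beta)I-\beta\mathbf 1\mathbf 1^T.$$

The matrix $A_{n,\lambda}$ has unit diagonal and smallest eigenvalue $\lambda$. It was studied for $\omega=1$ in [**4**]. Our first main result shows that it is extremal.

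**Theorem 1.** *Let $Q_1,\dots,Q_n$, $n\ge2$, be real symmetric matrices of a common size with $0\preceq Q_j\preceq I$. Let $v$ be a unit vector with $\sum_jQ_jv=\lambda v$, where $0<\lambda\le1$. For $0\le\omega\le2$,*

$$\mathbb E\big\langle v,(I-\omega Q_{\sigma(n)})\cdots(I-\omega Q_{\sigma(1)})v\big\rangle\ \ge\ \rho_n(\lambda,\omega)\ \ge\ 1-(e^\omega-1)\lambda.\tag{4}$$

*The first inequality is an equality when $A=A_{n,\lambda}$, $Q_j=u_ju_j^T$ and $v=\mathbf 1/\sqrt n$.*

We prepare the proof with two lemmas. The first is an identity for a scalar recurrence. The second shows that two moments of the random product obey this recurrence, with constrained inputs.

Let $\Delta$ denote the backward difference, and set

$$\theta=1+\beta=\frac{n-\lambda}{n-1},\qquad q=1+2\beta,\qquad \tau_0=2,\qquad \tau_k=\frac2k\sum_{i=0}^{k-1}q^i\quad(k\ge1).$$

Then $\tau_{k-1}\le\tau_k\le q\tau_{k-1}$ and $q\le(n+1)/(n-1)$. Consequently

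$$0\le n\,\Delta\tau_k\le\tau_k+\tau_{k-1}.\tag{5}$$

For $\delta\in\mathbb R^{n-1}$, define $F_0=0$ and, for $0\le k<n$,

$$h_k=F_k-\sum_{l=1}^k\delta_l,\qquad F_{k+1}=F_k+\frac2n(1-\lambda F_k+\theta h_k).\tag{6}$$

For $2\le k<n$, put

$$X_k=(n-1)\Delta F_k-h_{k-1}-\frac{n-k}kh_k.$$

These quantities are affine in $\delta$, and a star denotes their values at $\delta=0$. Since $1+2(\theta-\lambda)/n=q$, solving (6) gives

$$F_k^*=\frac{k\tau_k}n,\qquad h_k^*=F_k^*,\qquad X_k^*=(k-1)\Delta\tau_k,$$

$$F_m=F_m^*-\frac\theta n\sum_{k=1}^{m-1}(m-k)\tau_{m-k}\delta_k\qquad(0\le m\le n).\tag{7}$$

**Lemma 2.** *For $1\le j<n$, with primes denoting values at $\delta'$, let*

$$W_j(\delta,\delta')=(1-\lambda F_j)(1-\lambda F_j')+\lambda\theta\Big(\frac{n-j}jh_jh_j'+\sum_{k=2}^j\frac{kX_kX_k'}{n(k-1)}\Big).$$

*Then*

$$W_j(0,\delta)=1-\frac{\lambda\theta}nL_j,\qquad\text{where}\quad L_j=\sum_{k=1}^j(n-k)\tau_{k-1}\delta_k.$$

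*Proof.* Write $W_j=W_j(\delta,\delta)$. By (6),

$$(1-\lambda F_{k-1})^2-(1-\lambda F_k)^2=\lambda\theta\,\Delta F_k\big((n-1)\Delta F_k-2h_{k-1}\big).$$

As $F_1=2/n$, this gives $W_1=1-\lambda\theta(n-1)(4\delta_1/n-\delta_1^2)$. For $k\ge2$, put $h=h_{k-1}$ and $t=\Delta h_k$. Then $\Delta F_k=t+\delta_k$ and $X_k=(n-1)\delta_k+\frac nk((k-1)t-h)$. Hence

$$\begin{aligned}\frac{W_{k-1}-W_k}{\lambda\theta}&=(n-1)(t+\delta_k)^2-2h(t+\delta_k)-\frac{kX_k^2}{n(k-1)}-\frac{n-k}k(h+t)^2+\frac{n-k+1}{k-1}h^2\\&=\frac{n-k}{k-1}\Big(2h\delta_k-\frac{n-1}n\delta_k^2\Big),\end{aligned}$$

because the coefficients of $t^2$, $ht$, $h^2$ and $t\delta_k$ cancel. Since $h^*_{k-1}/(k-1)=\tau_{k-1}/n$, the polynomial $W_j(\delta,\delta)$ has constant term $1$ and linear part $-2\lambda\theta L_j/n$. The function $W_j(\cdot,\cdot)$ is symmetric and affine in each argument. So $W_j(0,\delta)$ has the same constant term and half this linear part. □

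**Lemma 3.** *Under the hypotheses of Theorem 1, let $R_j=I-2Q_j$ and $y_m=R_{\sigma(m)}\cdots R_{\sigma(1)}v$. Then*

$$\mathbb E\langle v,y_m\rangle\ge1-\lambda F_m^*\qquad(0\le m\le n).$$

*Proof.* **The recurrence.** Put $S_k=\{\sigma(1),\dots,\sigma(k)\}$ and

$$b_j=Q_jv,\qquad B_k=\sum_{j\in S_k}\Big(b_j-\frac\lambda nv\Big),\qquad d_k=b_{\sigma(k)}-\frac\lambda nv-\frac{B_k}k.$$

Define $F_k$ for $k\le n$, and $h_k$ for $k<n$, by

$$\mathbb E\langle v,y_k\rangle=1-\lambda F_k,\qquad \mathbb E\langle B_k,y_k\rangle=-\lambda\theta\frac{n-k}nh_k.\tag{8}$$

Since $R_jv=v-2b_j$, we have $\lambda\Delta F_{k+1}=2\mathbb E\langle b_{\sigma(k+1)},y_k\rangle$. Given the first $k$ indices, $b_{\sigma(k+1)}$ has mean $\lambda v/n-B_k/(n-k)$. It follows that these sequences satisfy (6), with $\delta_k=\Delta F_k-\Delta h_k$.

**An energy identity.** Let $K_j=(Q_j-Q_j^2)^{1/2}$, so that

$$R_j^2=I-4K_j^2,\qquad R_jb_j=-b_j+2K_j^2v.$$

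Put

$$\bar y_k=\mathbb E[y_k\mid S_k],\qquad \xi_k=R_{\sigma(k)}\bar y_{k-1}-\bar y_k,\qquad \zeta_k=2K_{\sigma(k)}\bar y_{k-1}.$$

Given $S_{k-1}$, the order of its elements is independent of $\sigma(k)$. Thus $\mathbb E[y_k\mid S_{k-1},\sigma(k)]=R_{\sigma(k)}\bar y_{k-1}$, and $\mathbb E[\xi_k\mid S_k]=0$. Applying Pythagoras' theorem at each step gives

$$\mathbb E\|\bar y_j\|^2+\sum_{k=1}^j\big(\mathbb E\|\xi_k\|^2+\mathbb E\|\zeta_k\|^2\big)=1.\tag{9}$$

The vector $d_k$ is a function of $(S_{k-1},\sigma(k))$, and $\mathbb E[d_k\mid S_k]=0$. For $2\le k<n$ we therefore have

$$\mathbb E\langle d_k,\xi_k\rangle=\mathbb E\langle d_k,y_k\rangle=-\frac\lambda2\Delta F_k+\mathbb E\langle K_{\sigma(k)}v,\zeta_k\rangle-\frac\lambda n(1-\lambda F_k)+\lambda\theta\frac{n-k}{nk}h_k.$$

By (6), $1-\lambda F_k=(n/2-\lambda)\Delta F_k-\theta h_{k-1}$. Substitution yields

$$\mathbb E\langle K_{\sigma(k)}v,\zeta_k\rangle-\mathbb E\langle d_k,\xi_k\rangle=\frac{\lambda\theta}nX_k.\tag{10}$$

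**A test vector.** Fix $1\le j<n$ and consider the tuples of random vectors

$$Z=\big(\bar y_j,\ (\xi_k,\zeta_k)_{k=2}^j\big),$$

$$Z^*=\big((1-\lambda F_j^*)v-\tau_jB_j,\ (-k\Delta\tau_k\,d_k,\ k\Delta\tau_k\,K_{\sigma(k)}v)_{k=2}^j\big).$$

By (9), $\mathbb E\|Z\|^2\le1$. By (8) and (10), $\mathbb E\langle Z^*,Z\rangle=W_j(0,\delta)$.

To bound $Z^*$, let

$$\eta=\sum_i\|K_iv\|^2=\lambda-\sum_i\|b_i\|^2,\qquad V=\frac1{n-1}\sum_i\Big\|b_i-\frac\lambda nv\Big\|^2=\frac{\lambda\theta}n-\frac\eta{n-1}.$$

The variance formulas for sampling without replacement give

$$\mathbb EB_j=0,\qquad \mathbb E\|B_j\|^2=\frac{j(n-j)}nV,\qquad \mathbb E\|d_k\|^2=\frac{k-1}kV.$$

Also $\mathbb E\|K_{\sigma(k)}v\|^2=\eta/n$. Therefore

$$\mathbb E\|Z^*\|^2=W_j(0,0)+\frac\eta{n(n-1)}\Big(\sum_{k=2}^jk(n-k)(\Delta\tau_k)^2-j(n-j)\tau_j^2\Big).$$

By (5), each term of the sum is at most $j(\tau_k^2-\tau_{k-1}^2)$, so the bracket is nonpositive. As $W_j(0,0)=1$, we get $\mathbb E\|Z^*\|^2\le1$. The Cauchy–Schwarz inequality and Lemma 2 now give

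$$L_j\ge0\qquad(1\le j<n).$$

**Summation by parts.** With $L_0=0$, formula (7) reads

$$F_m^*-F_m=\frac\theta n\sum_{k=1}^{m-1}\phi_k(L_k-L_{k-1}),\qquad \phi_k=\frac{m-k}{n-k}\cdot\frac{\tau_{m-k}}{\tau_{k-1}}.$$

Both factors of $\phi_k$ are positive and nonincreasing in $k$. With $\phi_m=0$, the sum equals $\sum_{k<m}(\phi_k-\phi_{k+1})L_k$, which is nonnegative. □

*Proof of Theorem 1.* Expand each factor as $I-\omega Q_j=(1-\omega/2)I+(\omega/2)R_j$. The left side of (4) becomes $\mathbb E\langle v,y_m\rangle$, where $m$ is an independent binomial variable with parameters $n$ and $\omega/2$. For $\beta>0$,

$$\mathbb EF_m^*=\frac{\mathbb Eq^m-1}{n\beta}=\frac{(1+\omega\beta)^n-1}{n\beta}=\int_0^\omega(1+\beta t)^{n-1}dt.$$

For $\beta=0$, both ends equal $\omega$. Lemma 3 gives the first inequality in (4), and $(1+\beta t)^{n-1}\le e^t$ gives the second.

For $A_{n,\lambda}$, all the numbers $\langle u_j,v\rangle$ equal $\sqrt{\lambda/n}$. Each step multiplies the common residual of the unvisited coordinates by $1+\omega\beta$. Hence, in every order,

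$$\langle v,M_\sigma v\rangle=1-\frac{\omega\lambda}n\sum_{i=0}^{n-1}(1+\omega\beta)^i=\rho_n(\lambda,\omega).\qquad\square$$

### 3.1 The best possible rate

Let $\rho_\infty(\lambda,\omega)=1-\lambda\int_0^\omega e^{(1-\lambda)t}dt$. Then $\rho_n\ge\rho_\infty$ and $\rho_n\to\rho_\infty$.

**Theorem 4.** *Let $0<\omega\le2$.*

*(a) For every positive definite $A$ with unit diagonal and all fixed factors $\omega_j\in[0,\omega]$,*

$$r\ge\|N\|\ge\rho_n(\lambda,\omega)\ge1-(e^\omega-1)\lambda.$$

*(b) Let all factors equal $\omega$, and fix $0<\lambda<1$. The infimum of $r$ over all such matrices, of all sizes, with smallest eigenvalue $\lambda$ is*

$$\max\{|1-\omega|,\rho_\infty(\lambda,\omega)\}=\max\Big\{|1-\omega|,\ \frac{1-\lambda e^{\omega(1-\lambda)}}{1-\lambda}\Big\}.$$

Letting $\lambda\to0$ in (b) shows that the constant $e^\omega-1$ in (a) is optimal for $\omega<2$. Letting the common factor then tend to $2$ gives the same for $\omega=2$.

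*Proof.* (a) Put $c_i=\binom{n-1}i(n-1)^{-i}\omega^{i+1}/(i+1)$. Then $c_{i+1}\le\omega c_i/(i+2)\le c_i$, and

$$\rho_n(\lambda,\omega)=1-\omega+\sum_{i\ge1}(c_{i-1}-c_i)(1-\lambda)^i.$$

Thus $\rho_n$ is nonincreasing in $\lambda$, and $\rho_n\ge1-\omega$.

Take $Q_j=(\omega_j/\omega)u_ju_j^T$. The smallest eigenvalue $\lambda'$ of $\sum Q_j$ is at most $\lambda$. If $\lambda'=0$, a corresponding eigenvector is fixed by every step, so $\|N\|=1$. Otherwise Theorem 1 gives $\|N\|\ge\rho_n(\lambda',\omega)\ge\rho_n(\lambda,\omega)$. Now use (3).

(b) A product of $k$ sweeps has determinant $(1-\omega)^{nk}$, so its squared Frobenius norm is at least $n|1-\omega|^{2k}$. This gives Kahan's bound $r\ge|1-\omega|$. Together with (a), it proves the lower bound.

For the converse take $A=A_{n,\lambda}$, $v=\mathbf 1/\sqrt n$ and $P=I-vv^T$. We use the two-parameter recurrence of [**10**]. The matrices $M_\sigma$ are the conjugates of $M=M_{\rm id}$ by the permutation matrices. Averaging a symmetric matrix $Y$ over such conjugations gives $\langle v,Yv\rangle vv^T+\operatorname{tr}(PY)P/(n-1)$. Hence each sweep multiplies the vector $(\mathbb E\langle v,y\rangle^2,\ \mathbb E\|Py\|^2)^T$ by

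$$\begin{pmatrix}\rho_n^2&\|PM^Tv\|^2/(n-1)\\ \|PMv\|^2&\|PMP\|_F^2/(n-1)\end{pmatrix}.\tag{11}$$

The product of the off-diagonal entries is at most $1/(n-1)$.

If $A_-$ is the strictly lower triangular part of $A$, then

$$M=I-\omega A^{1/2}(I+\omega A_-)^{-1}A^{1/2}.$$

The inverse has unit diagonal, and its entries below the diagonal are $\omega\beta(1+\omega\beta)^{i-j-1}=O(1/n)$. Also $\|A^{1/2}-I\|_F=O(1)$. It follows that $\|M-(1-\omega)I\|_F=O(1)$, so the last entry of (11) tends to $(1-\omega)^2$.

The spectral radius of (11), which bounds $r^2$, therefore tends to $\max\{\rho_\infty^2,(1-\omega)^2\}$. Since $\rho_\infty\ge1-\omega$, this proves (b). □

The bound carries over to the nonlinear method, whatever the weight.

**Corollary 5.** *Let $f$ be $C^2$ near a minimizer $x_*$ with positive definite Hessian. Let $w$ and the $\alpha_j$ be continuous functions of the current point, with $\alpha_j(x_*)\ge(1+\sqrt5)/2$. Treat each coordinate subproblem by a fixed number of steps (1). If*

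$$\mathbb E\|x^{(k)}-x_*\|\le Cr_0^k\|x^{(0)}-x_*\|$$

*for all $k$ and all $x^{(0)}$ near $x_*$, then $r_0\ge1-(e^2-1)\lambda$. If the subproblems are instead solved exactly, by their local minimizers near $x_*$, then $r_0\ge1-(e-1)\lambda$.*

*Proof.* The coefficient $\omega_j/\gamma_j$ is continuous at $x_*$, where $f_{,j}=0$ and $\gamma_j=H_{jj}$. So the map (1) is differentiable at $x_*$, and its derivative is (2) in the variable $y$. Repeating it $m$ times gives the factor $1-(1-\omega_j)^m\in[0,2]$. Exact local minimization gives the factor $1$, by the implicit function theorem.

For fixed $k$ there are finitely many sequences of permutations. Letting $x^{(0)}\to x_*$ along rays thus gives $\|N^k\|\le C'r_0^k$, with $C'$ independent of $k$. Hence $r_0\ge\|N\|$, and Theorem 4(a) applies. □

This covers the rule $\alpha_j=M_1(1+2/(M_2\gamma_j))$ of [**3**] whenever $M_1\ge(1+\sqrt5)/2$, and so includes the values in Table 1 of that paper.

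## 4. ASYMPTOTES THAT MOVE FREELY

We return to quadratics, with one step (2) per coordinate, and let the factors change. We consider the following assumptions.

**Assumption 1.** The factor of each step is an arbitrary random variable with values in $[1,2]$. It may depend on all permutations, including future ones.

**Assumption 2.** For each $k$, the permutation of sweep $k+1$ is independent of $y^{(k)}$.

**Assumption 3.** There are $\Lambda\ge1$ and $\kappa>0$ such that every row of $A$ satisfies $\sum_j|a_{ij}|\le\Lambda$ and has an entry with $\kappa\le|a_{i,j(i)}|\le1-\kappa$.

Assumption 2 still allows the rule to see the whole current permutation. Assumption 3 holds for the five-point Laplacian, with $\Lambda=2$ and $\kappa=1/4$.

Some lower limit on the factors is needed, and the method of moving asymptotes supplies one. With the factor $0$ available, a rule could skip coordinates and reproduce the red–black order in two sweeps. It would then obtain Young's rate for the Laplacian.

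**Theorem 6.** *(a) Let Assumption 1 hold, and put $\Theta=\min\{n,\|A\|(1+\log n)\}$. If $y^{(0)}=v$ is a unit vector with $Av=\lambda v$, then*

$$\mathbb E\|y^{(k)}\|\ge1-16\sqrt{\lambda\Theta}\;k^{3/4}\qquad(k\ge1).$$

*(b) Let Assumptions 1–3 hold. There is a unit vector $y^{(0)}$, depending only on $A$, such that*

$$\mathbb E\|y^{(k)}\|\ge1-C\sqrt{\lambda k}\qquad(k\ge1),$$

*where $C$ depends only on $\Lambda$ and $\kappa$.*

*Proof.* Let $R_j=I-2u_ju_j^T$. If step $t$ uses the coordinate $i_t$ and the factor $\omega$, then

$$y_t=R_{i_t}y_{t-1}+c_tu_{i_t},\qquad c_t=(2-\omega)\langle u_{i_t},y_{t-1}\rangle.$$

Since $(2-\omega)^2\le\omega(2-\omega)$ on $[1,2]$, we have $\sum_tc_t^2\le1$ on every path. For a block of steps $a<t\le b$, put $p_t=R_{i_{t+1}}\cdots R_{i_b}v$. Telescoping $\langle p_t,y_t\rangle$ gives

$$\langle v,y_b-y_a\rangle=\langle p_a-v,y_a\rangle+\sum_{a<t\le b}c_t\langle u_{i_t},p_t\rangle.\tag{12}$$

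The vectors $p_t$ do not depend on the factors. In the rest of the proof, $N$ is the mean of a sweep of reflections.

(a) Divide the $k$ sweeps into at most $2k/\ell$ blocks of at most $\ell=\lceil\sqrt k\rceil$ sweeps. If $p$ arises from $v$ by $s$ sweeps of reflections, then Theorem 1 gives

$$\mathbb E\|p-v\|^2=2\langle v,(I-N^s)v\rangle\le2s\langle v,(I-N)v\rangle\le13\lambda s.$$

The middle step is the spectral argument for Markov type in Hilbert space [**1**]. For an incomplete sweep $U$ of reflections, Lemma 3 and $F_m^*\le F_n^*\le e^2-1$ give $\mathbb E\|Uv-v\|^2\le13\lambda$. Since $\|Up-v\|\le\|p-v\|+\|Uv-v\|$, in each block we have

$$\mathbb E\|p_a-v\|^2\le13\lambda\ell,\qquad \mathbb E\|p_t-v\|^2\le26\lambda\ell\quad(a<t\le b).$$

Suppose $t$ is the $m$-th step of its sweep. Given the later indices, $i_t$ is uniform on a set of size $m$. Hence

$$\mathbb E\langle u_{i_t},p_t-v\rangle^2\le26\lambda\ell\min\{1,\|A\|/m\}.$$

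Over one sweep these minima sum to at most $\Theta$, while $\sum_j\langle u_j,v\rangle^2=\lambda$. Summing (12) over the blocks and using the Cauchy–Schwarz inequality, we obtain

$$1-\mathbb E\langle v,y^{(k)}\rangle\le\frac{2k}\ell\sqrt{13\lambda\ell}+\sqrt{\lambda k}+\sqrt{26\lambda\ell\Theta k}\le16\sqrt{\lambda\Theta}\,k^{3/4}.$$

(b) Let $z$ be a unit eigenvector for the largest eigenvalue $\nu$ of $N$. By Theorem 1, $1-7\lambda\le\nu\le1$. Start at $z$, and use (12) with $z$ in place of $v$ and with blocks of one sweep. By Assumption 2, the first term on the right has mean $(\nu-1)\mathbb E\langle z,y_a\rangle\ge-7\lambda$. Thus

$$\mathbb E\langle z,y^{(k)}\rangle\ge1-7\lambda k-\sqrt{k\mathcal K},\qquad \mathcal K=\mathbb E\sum_{m=1}^n\langle u_{\sigma(m)},R_{\sigma(m-1)}\cdots R_{\sigma(1)}z\rangle^2.$$

The claim is trivial for $\lambda k>1$, so it suffices to prove $\mathcal K\le C\lambda$. We compare both sides with $\|g\|^2$, where $g_i=\langle u_i,z\rangle$.

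Generate the order by independent uniform times $t_j\in[0,1]$. Let $z_S$ be the result of applying to $z$ the reflections indexed by $S$, in this order. Expanding the product gives

$$\langle u_i,z_S\rangle=g_i+\sum_{l\ge1}(-2)^l\sum_{\substack{j_1,\dots,j_l\in S\\ t_{j_1}>\dots>t_{j_l}}}a_{ij_1}a_{j_1j_2}\cdots a_{j_{l-1}j_l}g_{j_l}.\tag{13}$$

A given sequence of length $l$ occurs with probability at most $1/l!$, and the matrix $(|a_{ij}|)$ has norm at most $\Lambda$. Taking $S=\{j:t_j<t_i\}$ and using Minkowski's inequality, we find

$$\sqrt{\mathcal K}\le\|g\|\sum_{l\ge0}\frac{(2\Lambda)^l}{\sqrt{l!}}.$$

It remains to show that $\|g\|^2\le C\lambda$. For a fixed set $S$, let $Y(S)$ be the average of $z_S$ over all orders. Put

$$S(t)=\{j:t_j<t\},\qquad S_i(t)=S(t)\setminus\{i,j(i)\}.$$

For $S=S_i(t)$, a sequence in (13) occurs with probability at most $t^l/l!$. If $t\le t_*=1/(5\Lambda)$, then $e^{2\Lambda t}-1\le1/2$. Taking means in (13) and applying Jensen's inequality therefore gives

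$$\sum_i\mathbb E\langle u_i,Y(S_i(t))\rangle^2\ge\|g\|^2/4\qquad(t\le t_*).\tag{14}$$

For $i\notin S$, let $\xi(S,i)=R_iY(S)-Y(S\cup\{i\})$, and put

$$\mathcal D_i=\int_0^1\mathbb E\|\xi(S(t)\setminus\{i\},i)\|^2dt.$$

Identity (9) holds for any unit starting vector, and here $\zeta_k=0$. It gives $\sum_i\mathcal D_i=1-\nu^2\le14\lambda$.

Let $j=j(i)$ and $i,j\notin S$. Comparing both orders of $R_i,R_j$ with $Y(S\cup\{i,j\})$ yields

$$\|(R_iR_j-R_jR_i)Y(S)\|\le\|\xi(S,i)\|+\|\xi(S\cup\{j\},i)\|+\|\xi(S,j)\|+\|\xi(S\cup\{i\},j)\|.$$

On the other hand, $R_iR_j-R_jR_i=4a_{ij}(u_iu_j^T-u_ju_i^T)$. Taking the component orthogonal to $u_i$, we see that the square of the left side is at least $16\kappa^3\langle u_i,Y(S)\rangle^2$.

For $t\le1/2$, an index lies in $S(t)$ with probability $t$ and outside it with probability at least $t$, independently of the other indices. Hence

$$16\kappa^3\int_0^{t_*}t\,\mathbb E\langle u_i,Y(S_i(t))\rangle^2dt\le4(\mathcal D_i+\mathcal D_{j(i)}).$$

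Each index equals $j(i)$ for at most $\Lambda/\kappa$ values of $i$. Summing over $i$ and using (14) gives $2\kappa^3t_*^2\|g\|^2\le56(1+\Lambda/\kappa)\lambda$. □

## 5. AN EXAMPLE OF ACCELERATION BY FEEDBACK

Let $A_\varepsilon$ be the Gram matrix of the unit vectors

$$u_{1,2}=\cos\varepsilon\,e_1\pm\sin\varepsilon\,e_3,\qquad u_{3,4}=\cos\varepsilon\,e_2\pm\sin\varepsilon\,(\cos\varepsilon\,e_1+\sin\varepsilon\,e_4)$$

in $\mathbb R^4$. They differ from the columns of $A_\varepsilon^{1/2}$ by an orthogonal map, so we may use them in (2). In this section we write

$$y=(p,q,s,V),\qquad a^2=p^2+q^2+s^2,\qquad b^2=a^2+\varepsilon^2,\qquad a,b\ge0.$$

For small $\varepsilon$,

$$\sum_j\langle u_j,y\rangle^2=2\cos^2\varepsilon\,(p^2+q^2)+2\sin^2\varepsilon\,\big(s^2+(p\cos\varepsilon+V\sin\varepsilon)^2\big)\ge p^2+\varepsilon^2a^2.\tag{15}$$

The $(p,V)$ block of this quadratic form has trace $2$ and determinant $4\cos^2\varepsilon\sin^4\varepsilon$. Hence $\lambda=(2+o(1))\varepsilon^4$.

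**Theorem 7.** *For all sufficiently small $\varepsilon>0$ there is a rule for $A_\varepsilon$ with the following properties. It chooses the factors of each sweep from $\{3/2,2\}$ before the permutation is drawn. From every starting point and for every $0<\delta\le1/2$, the expected number of sweeps needed to reach $\|y\|\le\delta\|y^{(0)}\|$ is at most $C\lambda^{-3/4}\log(1/\delta)$, where $C$ is absolute.*

Under reflections, the coordinates $p,q,s$ fluctuate, and the slow coordinate $V$ has a drift proportional to $-p$. The rule keeps $p$ almost nonnegative by very small corrections. This transfers energy from $V$ to the other coordinates, where it is then removed. The rule uses the structure of $A_\varepsilon$ and is meant to test the lower bounds. It repeats the following round, in which $\eta$ and $a_0$ are small absolute constants.

**Algorithm F (one round)**

1. Normalize $\|y\|=1$.
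2. While $a>a_0/2$ or $|p|>\eta\varepsilon$, sweep with all factors equal to $3/2$.
3. Choose the sign of $y$ so that $V\ge0$. While $V\ge1/2$ and $a<a_0$, sweep with the factors $(2,2,2,2)$ if $p\ge-\eta\varepsilon$, and with $(3/2,2,2,2)$ otherwise.
4. Repeat line 2.

The normalization and the sign only fix the thresholds, since the steps are linear. From now on $\Delta$ is the change over one sweep, and expectations are conditional on its starting point.

**Lemma 8.** *Let $\|y\|\le1$. In any sweep with factors in $[1,2]$, the residuals of coordinates $1$ and $2$ have modulus at most $|p|+O(\varepsilon b)$, and*

$$\Delta V=O(\varepsilon^2b),\qquad p+\Delta p=(1-\omega_1)(1-\omega_2)p+O(\varepsilon b).\tag{16}$$

*If all factors equal $2$, then*

$$\mathbb E\Delta(b^2)=16\varepsilon^4V^2+\tfrac{16}3\varepsilon^3pV+O(\varepsilon^4b),\tag{17}$$

$$\mathbb E\Delta(p+p^2/b)\ge10\varepsilon^2b-C\varepsilon^2(|p|+\varepsilon),\qquad \Delta(p+p^2/b)=O(\varepsilon b).\tag{18}$$

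*All constants are absolute.*

*Proof.* We have $|\langle u_j,y\rangle|\le a+\varepsilon^2$, so $b$ grows by at most a constant factor within a sweep. The steps in coordinates $1,2$ have residual $p+O(\varepsilon b)$ and leave $V$ unchanged. The steps in coordinates $3,4$ change $p$ by $O(\varepsilon b)$ and $V$ by $O(\varepsilon^2b)$. This proves the first assertions.

Now let $M$ be a sweep of reflections, and put $J_i=I-2e_ie_i^T$. Up to $O(\varepsilon^2)$,

$$R_{1,2}=J_1\mp2\varepsilon(e_1e_3^T+e_3e_1^T),\qquad R_{3,4}=J_2\mp2\varepsilon(e_1e_2^T+e_2e_1^T).$$

Moreover, $R_{1,2}e_4=e_4$ and $R_{3,4}e_4=e_4\mp2\varepsilon^2e_2+O(\varepsilon^3)$. Multiplying out gives

$$\begin{aligned}(M-I)e_1&=\varepsilon(g_1e_2+g_2e_3)+O(\varepsilon^2),&\qquad(M-I)e_2&=-\varepsilon g_1e_1+O(\varepsilon^2),\\(M-I)e_3&=-\varepsilon g_2e_1+O(\varepsilon^2),&(M-I)e_4&=\varepsilon^2g_0e_2+O(\varepsilon^3).\end{aligned}$$

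The coefficients depend on the order as follows:

- $g_0=4$ if $3$ precedes $4$, and $g_0=-4$ otherwise.
- $g_2=-4$ if $1$ precedes $2$, and $g_2=4$ otherwise.
- $g_1=g_0(\chi_3+\chi_4)/2$, where $\chi_j=-1$ if $j$ comes between $1$ and $2$, and $\chi_j=1$ otherwise.

Since $\mathbb E\chi_j=1/3$ and $\mathbb P(\chi_3=\chi_4)=2/3$, we have $\mathbb Eg_0g_1=16/3$ and $\mathbb Eg_1^2=32/3$. Exchanging $1$ and $2$ shows that $\mathbb Eg_1g_2=0$.

The matrix $\Gamma=I-\mathbb EM$ equals $\frac12\mathbb E(M-I)^T(M-I)$. Therefore

$$\Gamma_{44}=8\varepsilon^4+O(\varepsilon^5),\qquad \Gamma_{14}=\tfrac83\varepsilon^3+O(\varepsilon^4),\qquad \Gamma_{24},\Gamma_{34}=O(\varepsilon^4),$$

while $\Gamma_{11}=O(\varepsilon^2)$ and $\Gamma_{12},\Gamma_{13}=O(\varepsilon^3)$. Reflections preserve the norm, so $\Delta(b^2)=-2V\Delta V-(\Delta V)^2$. With $\mathbb E\Delta y=-\Gamma y$, this proves (17). We also obtain

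$$|\mathbb E\Delta p|\le C\varepsilon^2(|p|+\varepsilon),\qquad \mathbb E(\Delta p)^2\ge10\varepsilon^2(q^2+s^2)-C\varepsilon^3b^2,$$

the latter from $\Delta p=-\varepsilon(g_1q+g_2s)+O(\varepsilon^2b)$.

Finally, $\Delta(b^2)=O(\varepsilon^2b)$, $\mathbb E\Delta(b^2)=O(\varepsilon^3b)$ and $b\ge\varepsilon$. Taylor's formula gives $\Delta(1/b)=O(\varepsilon^2/b^2)$ and $\mathbb E\Delta(1/b)=O(\varepsilon^3/b^2)$. As $\Delta(p^2)=O(\varepsilon b^2)$, it follows that $\Delta(p^2/b)=O(\varepsilon b)$ and

$$\mathbb E\Delta(p^2/b)=\frac{\mathbb E(\Delta p)^2+2p\,\mathbb E\Delta p}b+O(\varepsilon^3).$$

Together with $(q^2+s^2)/b\ge b-|p|-\varepsilon$, this proves (18). □

*Proof of Theorem 7.* We choose absolute constants in this order: $\mu\le1/4$ small, $K$ large, $\eta$ small relative to $\mu$, and $a_0$ small relative to $\mu\eta$. Then we take $\varepsilon$ small.

**Lines 2 and 4.** A sweep with residuals $r_1,\dots,r_4$ lowers $\|y\|^2$ by $\frac34\sum r_t^2$. At its starting point, $|\langle u_j,y\rangle|\le\frac32\sum|r_t|$ for each $j$. By (15) and the loop condition, the decrease is at least $c\varepsilon^2$. So each loop lasts $O(\varepsilon^{-2})$ sweeps. Over the whole loop $\sum r_t^2\le4/3$, so $V$ changes by at most $2\varepsilon^2\sum|r_t|=O(\varepsilon)$.

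When line 3 ends, $|V|<1/2$ or $a\ge a_0$. In either case $V^2\le1-a_0^2$. After line 4 we therefore have

$$\|y\|^2\le1-a_0^2+O(\varepsilon)+a_0^2/4\le1-a_0^2/2.$$

Thus $O(\log(1/\delta))$ rounds suffice. It remains to show that line 3 lasts $O(\varepsilon^{-3})$ sweeps in expectation.

**Line 3.** Here $b\le2a_0$, so the terms $O(\varepsilon b)$ in the first part of Lemma 8 are at most $\eta\varepsilon/6$. A sweep of reflections has $|\Delta p|\le\eta\varepsilon/6$. A sweep with $\omega_1=3/2$ has $\Delta p\ge\eta\varepsilon/3$. Hence $p\ge-2\eta\varepsilon$ throughout.

We use a perturbed Lyapunov function, in the spirit of [**7**]:

$$G=b^2+\mu\varepsilon(p+p^2/b),\qquad b^2/2\le G\le3b^2/2.$$

Consider a sweep of reflections. Since $1/2\le V\le1$ and $p\ge|p|-4\eta\varepsilon$, (17) gives $\mathbb E\Delta(b^2)\ge\varepsilon^3(|p|+\varepsilon)$. By (18) and the choice of $\mu$,

$$\mathbb E\Delta G\ge10\mu\varepsilon^3b,\qquad|\Delta G|\le C\varepsilon^2b.$$

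A sweep with $\omega_1=3/2$ lowers $\|y\|^2$ by at most $\frac34(3\eta\varepsilon)^2\le7\eta^2\varepsilon^2$. At its start, $p^2/b\le4\eta^2\varepsilon$. By (16), it satisfies

$$\Delta G\ge\varepsilon^2(\mu\eta/3-11\eta^2-Ca_0)\ge\mu\eta\varepsilon^2/4.$$

Put $\Psi=(G+K^2\varepsilon^2)^{1/2}$. Then $\Psi^2\ge K\varepsilon b$ and $\Psi\le(K+2)b$. Also $\Psi\le1$ up to and including the end of the loop. For a sweep of reflections, the inequality $\sqrt{1+t}\ge1+t/2-t^2/2$, valid for $t\ge-1$, gives

$$\mathbb E\Delta\Psi\ge\frac{\varepsilon^3b}{2\Psi}\Big(10\mu-\frac CK\Big)\ge\frac{\mu\varepsilon^3}{K+2}.$$

For the other sweeps, $\Delta\Psi\ge\mu\eta\varepsilon^2/8$. So the bounded process $\Psi$ has drift at least $c\varepsilon^3$ until the loop ends. By optional stopping, the expected length of the loop is $O(\varepsilon^{-3})=O(\lambda^{-3/4})$. □

## 6. CONCLUSION

With fixed factors in $[0,2]$, the permuted method cannot have a root-mean-square rate better than $1-(e^2-1)\lambda$ on any positive definite quadratic, and this constant is optimal. Factors that move in $[1,2]$ without foresight still need order $1/\lambda$ sweeps under Assumption 3, in particular for the five-point Laplacian. For such problems, a square-root gain requires a change in the ordering or in the range of the factors.

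Theorem 7 shows that feedback can accelerate the method when Assumption 3 fails. In dimension four, for factors in $[1,2]$, the smallest achievable exponent of $1/\lambda$ in the number of sweeps from the worst starting point lies between $2/3$ and $3/4$. Its exact value remains open. Factors above $2$, which allow $f$ to increase, are not covered by our results.
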